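# A Constant Factor Reduction from Symmetric Submodular Linear Ordering to Sparsest Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minimum Linear Ordering Problem (MLOP), a finite set must be ordered so that a set function $f$ has the smallest total value on the prefixes. Iwata, Tetali, and Tripathi (2012) rounded a convex relaxation with constant loss when $f$ is monotone submodular. We prove a constant loss rounding theorem for all symmetric submodular functions. The relaxation is an exponential size linear program with betweenness constraints. Any explicitly given solution can be rounded in expected polynomial time using only value queries. Consequently, an $\alpha$-approximation for sparsest cut with general demands, for a symmetric submodular $f$, yields an $O(\alpha)$-approximation for MLOP with the same $f$. Recursive cutting gives $O(\alpha\log n)$.

For symmetric polymatroidal cut functions of hypergraphs, we obtain a randomized $O(\sqrt{\log n})$-approximation. The factor becomes $O(\log h)$ when the incidence graph has no $K_h$ minor.

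## 1 Introduction

Iwata, Tetali, and Tripathi [19] proposed to study ordering problems through the set functions that define them. In their Minimum Linear Ordering Problem (MLOP), we are given a set $V$ of $n$ elements and a function $f:2^V\to\mathbb R_+$. We seek an ordering that minimizes $\sum_i f(T_i)$, where $T_i$ consists of the first $i$ elements. They gave constant factor algorithms for supermodular and for monotone submodular functions. For their third class, the symmetric submodular functions, they proved only a lower bound. This class contains the connectivity functions of matroids and the cut functions of hypergraphs. For graphs, the problem is Minimum Linear Arrangement (MLA).

The natural approach is to find a good cut and recurse. This loses a factor $\log n$ on top of the error made in finding the cuts. For graphs, the extra factor has been removed in a long series of papers. We show that it can be avoided for every symmetric submodular function, with no edges or other structure to rely on.

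### 1.1 Results and Techniques

In any ordering, one of every three elements lies between the other two. Our relaxation keeps only this property. It has a variable $x_v(S)$ for each $v\in V$ and $S\subseteq V$. Let $d_v(u,w)$ be the sum of $x_v(S)$ over the sets $S$ that contain exactly one of $u$ and $w$, with $d_v(u,u)=0$.

$$
\begin{array}{lll}
\langle\mathrm{LP}\rangle & \text{Minimize} & \sum_{v} c_v,\quad\text{where } c_v=\sum_S x_v(S)f(S),\\[2pt]
& \text{subject to} & d_u(v,w)+d_v(u,w)+d_w(u,v)\ge 1\quad\text{for } u,v,w \text{ not all equal},\\[2pt]
& & x\ge 0 .
\end{array}
$$

Given an ordering, put $x_v(T_{i-1})=x_v(T_i)=1/2$ for its $i$-th element $v$. This is a feasible solution of the same cost, so $\langle\mathrm{LP}\rangle$ is a relaxation. Our main result is a converse.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Given a value oracle for a symmetric submodular function $f$ with $f(\emptyset)=0$, and the nonzero entries of a feasible solution of $\langle\mathrm{LP}\rangle$, a Las Vegas polynomial time algorithm finds an ordering such that, for every $q\ge1$,*

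$$\Big(\sum_i f(T_i)^q\Big)^{1/q}\le C_0\,q\,\Big(\sum_v c_v^q\Big)^{1/q}.$$

*In particular, the integrality gap of $\langle\mathrm{LP}\rangle$ is at most $C_0$.*

To describe the proof, let $\theta$ be the value of a cheapest balanced cut. We split $V$ into an ordered sequence of parts, at cost $O(\theta n)$, so that one of two things happens. Either the fractional cost left inside the parts drops by $\Omega(\theta n)$, or the balanced cuts of the parts are twice as expensive on average. In the second case, the next level of the recursion pays for the current one.

The number of parts cannot be bounded, as a path shows. The key is an uncrossing inequality. If the cuts of the elements cost little outside their own parts, then, on a suitable family of cuts, the relation "$w$ lies in the cut of $v$" is close to a linear order. We follow this order through any number of scales by exchange steps in the base polyhedron.

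In the *sparsest cut problem with general demands* for $f$, nonnegative demands are given on the pairs of $V$. The goal is to minimize the ratio of $f(S)$ to the total demand separated by $S$.

**Theorem 2.** *Let $f$ be a nonnegative symmetric submodular function. Given a value oracle and an $\alpha$-approximation oracle for sparsest cut with general demands for $f$, one can find an $O(\alpha)$-approximate solution of MLOP in expected polynomial time.*

This holds because sparsest cut is the separation problem for the dual of $\langle\mathrm{LP}\rangle$. The oracle is applied only to $f$ itself, so no closure property of a class of functions is needed.

A *symmetric polymatroidal cut function* [13] of a hypergraph $(V,E)$ has the form

$$f(S)=\sum_{e\in E}\min\{g_e(e\cap S),\,g_e(e\setminus S)\},$$

where each $g_e$ is monotone and submodular with $g_e(\emptyset)=0$. Weighted graph and hypergraph cut functions are examples.

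**Theorem 3.** *For symmetric polymatroidal cut functions, given by the hypergraph and value oracles for the $g_e$, MLOP has a randomized $O(\sqrt{\log n})$-approximation algorithm. If the incidence graph has no $K_h$ minor, it has a randomized $O(\log h)$-approximation algorithm.*

Here we use that the constraints of $\langle\mathrm{LP}\rangle$ involve only one distance scale, so single scale embeddings suffice.

The constant $C_0$ and the exponent of the running time are very large, and we have not tried to optimize them. Our proof uses symmetry throughout and does not cover general nonnegative submodular functions.

### 1.2 Prior Work

**Submodular MLOP:** For monotone submodular functions, the factor obtained in [19] is $2-\frac{2}{n+1}$. For symmetric functions, that paper rules out a factor $2-\epsilon$ with polynomially many value queries. Katzelnick and Schwartz [20] gave an $O(\sqrt{n/\log n})$-approximation in the symmetric case. They recurse on functions that imitate induced subgraphs, an idea we also use. Abboud and Schwartz [1] obtained the same factor for all nonnegative submodular functions and proved it optimal for that larger class.

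These two papers are the closest to ours. They use recursive balanced cutting, which in general loses a factor $O(\log n)$. That method needs only a balanced cut routine, whereas Theorem 2 needs general demands. With the sparsest cut algorithm of Svitkina and Fleischer [24], Theorem 2 recovers the bound of [20].

**Graphs and Hypergraphs:** Leighton and Rao [21] approximated MLA within $O(\log^2 n)$. Spreading metrics gave $O(\log n\log\log n)$ [15] and then $O(\log n)$, with $O(\log\log n)$ for planar graphs [23]. Building on [4], the papers [10, 16] obtained $O(\sqrt{\log n}\log\log n)$. A recent preprint [2], which also relates arrangements to tournaments, reaches $O(\sqrt{\log n})$. That ratio also follows from Theorem 3, or from Theorem 2 and [9]. Bonnet [5] showed that MLA has no constant factor approximation unless P = NP.

Betweenness variables for MLA were used in exact algorithms by Caprara et al. [6]. Our metric relaxation for polymatroidal functions follows [12, 13], where the corresponding cut problems are studied.

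### 1.3 Preliminaries

From now on, $f$ is submodular and symmetric, that is, $f(X)=f(V\setminus X)$. We assume $f(\emptyset)=0$, since subtracting a nonnegative constant only makes approximation harder. Values are rational numbers of polynomial length. Submodularity applied to $X$ and $V\setminus Y$ gives

$$f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y).\tag{1}$$

The function $f$ is nonnegative. Hence each of $X\cup Y$, $X\cap Y$, $X\setminus Y$ and $X\triangle Y$ has value at most $f(X)+f(Y)$.

For $b\in\mathbb R^V$, we write $b(X)=\sum_{v\in X}b(v)$ and $b^+(X)=\sum_{v\in X}\max\{b(v),0\}$. We use that submodular functions can be minimized in polynomial time [18].

## 2 Induced Functions

For disjoint sets $X$ and $Y$, put

$$I(X,Y)=\tfrac12\big(f(X)+f(Y)-f(X\cup Y)\big).$$

For a graph, this is the weight of the edges between $X$ and $Y$. By submodularity, $I$ is nonnegative and nondecreasing in each argument. For $X\subseteq B\subseteq V$ and $S\subseteq V$, define

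$$f_B(X)=I(X,B\setminus X),\qquad \omega(S,B)=I\big(S\setminus B,\;V\setminus(S\cup B)\big).$$

The *induced function* $f_B$ is symmetric and submodular on $B$, with $f_B(\emptyset)=0$. The number $\omega(S,B)$ is the cost of the cut $S$ outside $B$. Note that $\omega(S,\emptyset)=f(S)$ and $\omega(S,B)=\omega(V\setminus S,B)$.

**Lemma 1.** *Let $X\subseteq B\subseteq V$ and $S\subseteq V$.*

(a) $f(X)+f(B\setminus X)=f(B)+2f_B(X)$, *and* $f(X)\le f_B(X)+f(B)$.

(b) $f(S)\ge f_B(S\cap B)+\omega(S,B)$.

(c) $\omega(S,B)\ge f(S\setminus B)-f(B)$.

*Proof.* The identity in (a) is the definition. Adding $f(X)-f(B\setminus X)\le f(B)$ gives the inequality. For (b), add the submodular inequality for $S,B$ to (1) for $S,B$. For (c), apply (a) to $S\setminus B\subseteq V\setminus B$. ∎

The next lemma is the uncrossing inequality mentioned in the introduction.

**Lemma 2.** *Let $B_1,\dots,B_k$ be pairwise disjoint, with $k\ge2$. Suppose that $B_{i+1}\subseteq S_i$ for $i<k$ and $B_1\subseteq S_k$. Then*

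$$f(S_1\cup\dots\cup S_k)\le\sum_{i=1}^k\omega(S_i,B_i).$$

*Proof.* We first show that, whenever $B'\subseteq S\setminus B$,

$$\omega(S\cup S',\,B\setminus S')\le\omega(S,B)+\omega(S',B').\tag{2}$$

The sets

$$D=B\setminus S',\quad X=S\setminus B,\quad Y=S'\setminus X,\quad N=V\setminus(S\cup S'\cup B)$$

partition $V$, and the left side of (2) equals $I(N,X\cup Y)$. Expanding and using the symmetry of $f$, we get

$$I(N,X)+I(N\cup D,Y)-I(N,X\cup Y)=I(D,Y)\ge0.$$

By monotonicity, $I(N,X)\le\omega(S,B)$. Since $B'\subseteq X$, we have $Y\subseteq S'\setminus B'$, and $N\cup D$ is disjoint from $S'\cup B'$. Thus $I(N\cup D,Y)\le\omega(S',B')$, which proves (2).

Now start with $(S,B)=(S_1,B_1)$ and apply (2) successively with $(S',B')=(S_i,B_i)$ for $i=2,\dots,k$. The current set $B$ is always contained in $B_1$, so the hypothesis of (2) holds. It becomes empty in the last step. ∎

## 3 Rounding the Relaxation

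This section proves Theorem 1 from a partition lemma, whose proof is given in Section 4.

### 3.1 Rounding Algorithm

An *instance* consists of $V$, $f$, and an explicitly distributed random set $S_v$ for each $v\in V$, such that

$$p_u(v,w)+p_v(u,w)+p_w(u,v)\ge\tfrac14\qquad\text{for } u,v,w\text{ not all equal}.\tag{3}$$

Here $p_v(u,w)$ is the probability that $S_v$ separates $u$ from $w$. The *weight* of the instance is $W=\sum_v\mathbb E f(S_v)$. Every subset $B$ inherits an instance, with function $f_B$ and random sets $S_v\cap B$ for $v\in B$.

**Lemma 3.** *A feasible solution of $\langle\mathrm{LP}\rangle$ can be turned, in expected polynomial time, into an instance with $\mathbb Ef(S_v)\le c_v$ for all $v$.*

*Proof.* Truncation preserves feasibility, so assume $x_v(S)\le1$. Fix $v$ and select each $S$ independently with probability $x_v(S)/2$. Let $R$ be the symmetric difference of the selected sets. Then $\mathbb Ef(R)\le c_v/2$, and $R$ separates $u$ from $w$ with probability

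$$\tfrac12\Big(1-\prod_{S\text{ separates }u,w}(1-x_v(S))\Big)\ge\tfrac12\big(1-e^{-d_v(u,w)}\big).$$

The right side is increasing and subadditive in $d_v(u,w)$. So the three probabilities of a triple add up to at least $(1-1/e)/2>0.31$.

Let $S_v$ be uniform on $O(\log n)$ independent samples of $R$. By the inequalities of Hoeffding and Markov, with probability at least $1/3$ all separation probabilities are preserved to within $0.02$ and $\mathbb Ef(S_v)\le c_v$. Both conditions can be checked, and we repeat until they hold. ∎

We say that $S$ *splits* $Y$ if $|Y\cap S|$ and $|Y\setminus S|$ are both at least $|Y|/64$. Condition (3) enters the proof only through the following lemma.

**Lemma 4.** *Every instance has the following properties.*

(a) *If $|Y|\ge2$, then $\sum_{v\in Y}\Pr[S_v\text{ splits }Y]\ge|Y|/16$.*

(b) *$f(X)\le8nW$ for all $X\subseteq V$.*

*Proof.* Let $y=|Y|$. Summing (3) over the triples in $Y$ gives

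$$6\sum_{v\in Y}\mathbb E\big[\,|Y\cap S_v|\,|Y\setminus S_v|\,\big]\ge\frac{y^3-y}{4}\ge\frac{3y^3}{16}.$$

The product is at most $y^2/4$, and it is at most $y^2/64$ unless $S_v$ splits $Y$. This gives (a).

For (b), the triple $(v,v,w)$ gives $p_v(v,w)\ge1/8$. So some set of value at most $8\,\mathbb Ef(S_v)$ contains $v$ and not $w$. Intersecting these sets over all $w\ne v$ gives $f(\{v\})\le8n\,\mathbb Ef(S_v)$. Now sum over $v\in X$. ∎

**Overview of the Algorithm:** We split $V$ into an ordered partition $(B_1,\dots,B_r)$, order each inherited instance recursively, and concatenate the results. The *width* of the partition is $\max_i f(B_1\cup\dots\cup B_i)$. Each $f(B_i)$ is at most twice the width. By Lemma 1(a),

$$f(B_1\cup\dots\cup B_{i-1}\cup X)\le f_{B_i}(X)+3\cdot\text{width}\qquad\text{for }X\subseteq B_i.\tag{4}$$

The *gain* of the partition is the amount by which the total weight falls:

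$$\text{gain}=\sum_i\sum_{v\in B_i}\mathbb E\big[f(S_v)-f_{B_i}(S_v\cap B_i)\big].\tag{5}$$

By Lemma 1(b), the expression in brackets is always at least $\omega(S_v,B_i)\ge0$.

Call $X\subseteq B$ *balanced in $B$* if $|X|$ and $|B\setminus X|$ are both at least $|B|/256$. When $B=V$, we just say *balanced*. In the next lemma, think of $\theta$ and $\theta_B$ as the values of the cheapest balanced sets for $f$ and $f_B$. We cannot compute these values, so the lemma is stated for estimates.

**Lemma 5 (Partition Lemma).** *There is an absolute constant $C\ge256$ with the following property. Take an instance with $n\ge256$, a number $\theta>0$, and a balanced set $X_0$ with $f(X_0)\le2\theta$. Let numbers $\theta_B\ge0$ be attached to the proper subsets $B$ of $V$. Suppose a subroutine $\mathrm{Test}(B,\tau)$ either returns a set $X$ balanced in $B$ with $f_B(X)\le2\tau$, or correctly reports that $\theta_B>\tau$.*

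*Then a deterministic polynomial time procedure, with calls to Test, finds one of the following.*

(i) *A balanced set $X$ with $f(X)<\theta$.*

(ii) *An ordered partition of width at most $C\theta$, with parts of size at most $(1-1/C)n$, such that*

$$\text{gain}\ge\theta n/C\qquad\text{or}\qquad\sum_i|B_i|\,\theta_{B_i}\ge2\theta n.$$

*Every call has $\tau\ge\theta$ and $2\le|B|\le(1-1/C)n$, and the sizes of the tested sets add up to at most $Cn$.*

**Algorithm Description:** For the rest of Section 3, $n$ and $W$ refer to the original instance. If $W=0$, then $f=0$, so assume $W>0$. Put $\Lambda=8nW$. By Lemmas 4(b) and 1(b), every function that arises is bounded by $\Lambda$.

We define an estimate $\theta_A$ for an instance on a ground set $A$, by recursion on $|A|$. If $|A|<256$, let $\theta_A$ be the least value of a balanced set, or $0$ if $|A|=1$. Such an instance is ordered arbitrarily.

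Otherwise, start with $\theta=\Lambda/2$ and any balanced set $X_0$, and repeat the following *round*.

1. If $\theta\le W/n^2$, stop with the partition $(X_0,A\setminus X_0)$. We call this a *cutoff*.
2. Apply Lemma 5, where $\theta_B$ is the estimate of the instance inherited by $B$.
3. In outcome (i), replace $X_0$ by the new set and halve $\theta$. In outcome (ii), stop with the partition found.

Let $\theta_A$ be the final value of $\theta$. The parts of the final partition are ordered recursively. All arbitrary choices are made by fixed rules.

To implement $\mathrm{Test}(B,\tau)$, run only those rounds for $B$ in which $\theta>\tau$. If one of them stops, then $\theta_B>\tau$. Otherwise, the current balanced set has value at most $2\tau$, and we return it. For $|B|<256$, use enumeration.

### 3.2 Analysis

**Running Time:** An instance has $O(\log n)$ rounds. Let $N(m,j)$ be the largest number of applications of Lemma 5, including nested ones, in the first $j$ rounds of an instance of size $m$. A test made in round $j$ has $\tau\ge\theta$, so it runs at most $j-1$ rounds. Hence

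$$N(m,j)\le N(m,j-1)+1+\sum_B N(|B|,j-1),\qquad\text{where }\sum_B|B|\le Cm.$$

By induction, $N(m,j)\le m(C+2)^j$, which is polynomial in $n$.

Ground sets shrink by a constant factor in every recursive call and every test. So each function is obtained from $f$ by taking induced functions $O(\log n)$ times, and can be evaluated with $3^{O(\log n)}$ queries. The whole algorithm therefore takes polynomial time.

**Cost:** Consider the recursion tree, and let $W_A$ be the weight at node $A$. Give an internal node the charge $\pi(A)=3C\theta_A$. Give a leaf the maximum value of its function as its charge. By (4), the prefix that ends at $v$ has value at most

$$\Pi(v)=\sum_{A\ni v}\pi(A).$$

Put $K=\max\{6C^2,\,2^{19}(1+3C)\}$, and let $z(A)$ count the cutoffs in the subtree of $A$. We claim that

$$\sum_{A'\subseteq A}|A'|\,\pi(A')\le KW_A-3C|A|\theta_A+6C\,z(A)\,W/n,\tag{6}$$

where the sum runs over the nodes of that subtree.

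At a leaf, both $\pi(A)$ and $\theta_A$ are at most $2^{11}W_A$ by Lemma 4(b), so (6) holds. At an internal node with children $B_i$, outcome (ii) gives

$$6C|A|\theta_A\le K\cdot\text{gain}+3C\sum_i|B_i|\,\theta_{B_i}.$$

At a cutoff, we have instead $6C|A|\theta_A\le6CW/n$. In both cases, (6) follows by adding the inequalities for the children.

Put $c'_v=c_v+W/n$. Since $W_A\le\sum_{v\in A}c_v$ and $z(A)\le|A|$, the left side of (6) is at most $K\sum_{v\in A}c'_v$.

Fix $s\ge0$. Consider the highest nodes at which the sum of the charges from the root exceeds $s$. These nodes partition $\{v:\Pi(v)>s\}$. Applying the last bound to each of them gives

$$\sum_v\max\{\Pi(v)-s,\,0\}\le K\sum_{v:\,\Pi(v)>s}c'_v.$$

For $s=0$, this gives $\|\Pi\|_1\le K\|c'\|_1$. For $q>1$, we follow Garsia [17]. Multiplying by $q(q-1)s^{q-2}$ and integrating over $s$ gives

$$\sum_v\Pi(v)^q\le Kq\sum_vc'_v\,\Pi(v)^{q-1}.$$

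By Hölder's inequality, $\|\Pi\|_q\le Kq\|c'\|_q$. Finally, $\|c'\|_q\le2\|c\|_q$. This proves Theorem 1 with $C_0=2K$. ∎

## 4 The Partition Lemma

This section proves Lemma 5. We scale so that $\theta=1$. All constants below are absolute, and $C$ is chosen last.

A *token* is a pair $(v,S)$ with positive *mass* $\Pr[S_v=S]$. Its *owner* is $v$. The gain (5) is a sum of nonnegative terms, one for each token, so we may bound it using any family of tokens.

### 4.1 Chopping

To *chop* a set $A$ with parameters $\epsilon\in(0,1)$ and $t\ge1$, first divide it into $A\cap X_0$ and $A\setminus X_0$, discarding an empty piece. Then call $\mathrm{Test}(B,t)$ on each piece $B$ with $|B|>\max\{\epsilon|A|,1\}$. Whenever a set is returned, divide $B$ accordingly and treat the two new pieces in the same way.

All but at most two of the final pieces have size at least $\epsilon|A|/256$. So there are at most $k(\epsilon)=300/\epsilon$ of them. By Lemma 1, each division raises the total value of the pieces by at most $4t$. The final pieces therefore satisfy

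$$\sum_Bf(B)\le f(A)+4k(\epsilon)t.\tag{7}$$

We say that $A$ is *stuck* if some test reports $\theta_B>t$. In that case, $|B|\theta_B>\epsilon t|A|$ for some piece $B$. Otherwise, every piece has size at most $\max\{\epsilon|A|,1\}$.

Every piece lies on one side of $X_0$, so it has at most $255n/256$ elements. We will chop $V$ once, and then each block of one partition of $V$. Thus the tests obey the bounds in Lemma 5.

### 4.2 Finding Anchors

**Lemma 6.** *There is an absolute constant $a\in(0,1)$ such that we can either reach outcome (i) or (ii), or find a family of tokens, called anchors, with the following properties. Their total mass is at least $an$. For any one, two or three anchors, both the union and the intersection of their sets have value at least $1/2$.*

*Proof.* Let $Z$ be the set of elements $v$ such that, with probability at least $1/16$, both $S_v$ and its complement have at least $n/128$ elements. Then $|Z|>n/2$. Otherwise, Lemma 4(a) applied to $V\setminus Z$ would find an element of $Z$ in $V\setminus Z$. Put

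$$k_1=k(1/256),\qquad H=2048k_1,\qquad\eta=\frac1{4096H}.$$

Call a set *heavy* if it contains at least $\eta n$ elements of $Z$.

Suppose we meet a set $X$ with $f(X)<1/2$ such that both $X$ and $V\setminus X$ are heavy. If $X$ is balanced, we have outcome (i). Otherwise, we may assume $|X|<n/256$. For $v\in X\cap Z$, the set $S_v\setminus X$ is then balanced with probability at least $1/16$. If one of these balanced sets has value below $1$, we again have outcome (i). If not, Lemma 1(c) gives $\omega(S_v,X)\ge1/2$ for each of them. The partition $(X,V\setminus X)$ then has gain at least $\eta n/32$, which is outcome (ii).

We apply this check to the polynomially many sets for which it is needed below. For those sets, we may therefore assume that

$$f(X)\ge1/2\quad\text{whenever }X\text{ and }V\setminus X\text{ are heavy}.\tag{8}$$

Chop $V$ with $\epsilon=1/256$ and $t=512$. By (7), the values of the pieces add up to at most $H$, so the pieces have width at most $H$ in any order. If $V$ is stuck, we have outcome (ii). Assume that all pieces have size at most $n/256$.

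By Lemma 4(a), the tokens whose sets split $Z$ have mass at least $n/32$. Some piece $P$ owns at least $n/(32k_1)$ of this mass. If half of the mass owned by $P$ in this family has $\omega(S,P)>1/8$, the gain is at least $n/(512k_1)$, and we have outcome (ii). Otherwise, there is a family $\mathcal T$ of mass at least $n/(64k_1)$ whose sets satisfy $\omega(S,P)\le1/8$. Each of these sets has at least $n/256$ elements of $Z\setminus P$ on either side.

Start with the single *cell* $V\setminus P$. As long as a set of $\mathcal T$ divides a cell into two heavy parts, replace the cell by these parts. By the monotonicity of $I$, each division raises the total value of the cells by at most $1/4$. If we end with $r\ge2$ cells, then (8) gives $r/2\le H+r/4$. So there are at most $4H$ cells.

Each set $S$ of $\mathcal T$ therefore contains at least $4\eta n$ elements of $Z$ in some cell $Q$. Since the process has stopped, $Q\setminus S$ is not heavy. Likewise, there is a cell $Q'$ with $|Q'\cap Z|\ge4\eta n$ such that $Q'\cap S$ is not heavy. Some pair $(Q,Q')$ is shared by tokens of mass at least $an$, where

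$$a=\frac{1}{1024\,k_1H^2}.$$

These tokens are the anchors. The intersection of at most three of their sets contains at least $\eta n$ elements of $Q\cap Z$. Their union misses at least $\eta n$ elements of $Q'\cap Z$. So (8) applies to both. ∎

### 4.3 Building a Chain

Fix the constants

$$\epsilon=a/10^4,\qquad t=2/\epsilon^2,\qquad\Theta=4k(\epsilon)t.$$

Let $\nu(A)$ be the mass of the anchors owned by elements of $A$. For $u\in A$, let $\varphi_A(u)$ be the mass of those among them whose set contains $u$. Call $A$ *flat* if $\varphi_A(u)-\varphi_A(w)\le\nu(A)/10$ for all $u,w\in A$.

We maintain a vector $b$ in the base polyhedron of $f$. That is, $b(V)=0$ and the submodular function $g=f-b$ is nonnegative. The zeros of $g$ are called *tight*, and they are closed under union and intersection. We also maintain a chain of tight sets from $\emptyset$ to $V$. The differences of consecutive sets are *blocks*, and each block $A$ has a *load* $\lambda(A)\le\Theta$. Initially, $b=0$ and $V$ is the only block, with load $0$.

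Suppose a block $A=U\setminus L$, lying between the chain sets $L\subset U$, is not flat and has load below $\Theta$. We perform an exchange step of the kind used in submodular function minimization [14].

1. Choose $u,w\in A$ with $\varphi_A(u)-\varphi_A(w)>\nu(A)/10$.
2. Find a set $X$ that minimizes $g(X)$ subject to $u\in X$ and $w\notin X$. Put $\delta=\min\{g(X),\,\Theta-\lambda(A)\}$.
3. Increase $b(u)$ and $\lambda(A)$ by $\delta$, and decrease $b(w)$ by $\delta$.
4. If $X$ is now tight, insert $(X\cap U)\cup L$ into the chain. The two new blocks inherit the load of $A$.

The function $g$ stays nonnegative. The chain sets stay tight, since none of them separates $u$ from $w$ before the step. Each step divides a block or raises its load to $\Theta$. After at most $2n$ steps, every block is flat or has load $\Theta$.

For an anchor $(v,S)$ with $v$ in the block $U\setminus L$, put $\hat S=(S\cap U)\cup L$. Below, sums over anchors are weighted by mass.

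**Lemma 7.** *At the end, every chain set has $f$-value at most $\Theta$, every block $A$ has $b^+(A)\le\Theta$, and*

$$\sum_{\text{anchors}}\big[f(S)-g(\hat S)\big]\ge\frac1{10}\sum_A\lambda(A)\,\nu(A).\tag{9}$$

*Proof.* Let $A=U\setminus L$. Only steps performed in $A$, or in earlier blocks containing $A$, can change $b(U)$ or a coordinate of $b$ in $A$. Their total size is $\lambda(A)$. Hence $f(U)=b(U)\le\Theta$ and $b^+(A)\le\Theta$.

Both sides of (9) are initially zero. A step in $A$ raises the left side by $\delta(\varphi_A(u)-\varphi_A(w))$, because the sets $\hat S$ of other blocks do not separate $u$ from $w$. It raises the right side by only $\delta\nu(A)/10$.

Inserting a tight set $L'$ does not change the right side. It replaces some sets $\hat S$ by $\hat S\cap L'$ or $\hat S\cup L'$. Since $g$ is nonnegative and submodular with $g(L')=0$, this does not increase $g(\hat S)$. ∎

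### 4.4 Analysis

Chop every block with parameters $\epsilon$ and $t$. List the pieces block by block, in the order of the chain. Since $f(A)\le2\Theta$, inequality (7) gives

$$\sum_{B\subseteq A}f(B)\le3\Theta\qquad\text{for every block }A.\tag{10}$$

So this partition has width at most $4\Theta$.

If the stuck blocks have total size at least $\epsilon n$, then $\sum_B|B|\theta_B\ge\epsilon^2tn=2n$, and we have outcome (ii). Assume that their total size is smaller. Every block is flat or has load $\Theta$, so one of the following cases holds.

**Case 1: Blocks of load $\Theta$ own anchors of mass at least $an/2$.** Let $(v,S)$ be any anchor, and let $B$ be the piece containing $v$. Note that $\hat S\cap B=S\cap B$. By Lemma 1(b) and (c), and since $f\ge b$,

$$f(\hat S)\ge f_B(S\cap B)+b(\hat S\setminus B)-f(B).$$

Subtracting $b(\hat S)$ gives

$$g(\hat S)\ge f_B(S\cap B)-\big(f(B)+b^+(B)\big).$$

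If $B$ is a singleton, the error term in parentheses can be omitted, since $f_B=0$ and $g\ge0$.

A piece $B$ owns mass at most $|B|$. By (10) and Lemma 7, the errors in a block $A$ add up to at most $4\Theta\epsilon|A|$ if $A$ is not stuck, and to at most $4\Theta|A|$ if it is. Their total is at most $8\Theta\epsilon n$. Now (9) gives

$$\text{gain}\ge\frac{\Theta an}{20}-8\Theta\epsilon n\ge n,$$

which is outcome (ii).

**Case 2: Flat blocks own anchors of mass at least $an/2$.** Set aside the stuck blocks and the blocks with $\nu(A)<a|A|/4$. The remaining flat blocks own mass at least $an/5$. We treat each of them by the following lemma.

**Lemma 8.** *Let $A$ be a flat block that is not stuck and has $\nu(A)\ge a|A|/4$. In polynomial time, its pieces can be refined so that their values add up to at most $4\Theta$, and the anchors owned by $A$ contribute at least $\nu(A)/100$ to the gain.*

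*Proof.* If $\epsilon|A|<1$, all pieces are singletons. Each anchor then contributes $f(S)\ge1/2$ per unit of mass, and no refinement is needed. Otherwise, every piece $B$ satisfies

$$\nu(B)\le\epsilon|A|\le\nu(A)/2500.$$

Let $B(v)$ denote the piece containing $v$. Call an anchor $(v,S)$ *cheap* if $\omega(S,B(v))\le1$. If the other anchors of $A$ have mass at least $\nu(A)/100$, again no refinement is needed. Assume they have less.

Draw three anchors $(v_i,S_i)$ of $A$ independently, with probabilities proportional to mass. Form a digraph on $\{1,2,3\}$ that has an arc $i\to j$, for $i\ne j$, when $v_j\in S_i$. Given the $j$-th anchor, the two possible arcs into $j$ appear independently, each with probability $\varphi_A(v_j)/\nu(A)$. By flatness, this ratio is at most $0.55$ throughout $A$, or at least $0.45$ throughout $A$.

A transitive tournament on three vertices has a vertex of in-degree $2$ and a vertex of in-degree $0$. So our digraph is a transitive tournament with probability at most $3(0.55)^2$.

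Let $\mathcal E$ be the event that all three anchors are cheap, their owners lie in different pieces, and the digraph is not a transitive tournament. Then

$$\Pr[\mathcal E]\ge1-\frac3{100}-\frac3{2500}-3(0.55)^2>0.06.$$

Let $B_i^*$ consist of the elements of $B(v_i)$ that lie on the same side as $v_i$ of both sets $S_j$ with $j\ne i$. On $\mathcal E$, the sets $B_i^*$ are disjoint. Moreover, $B_j^*\subseteq S_i$ if $i\to j$, and $B_j^*\subseteq V\setminus S_i$ otherwise.

On $\mathcal E$, the digraph has a directed cycle of length two or three, or a pair of nonadjacent vertices. In the first case, apply Lemma 2 along the cycle. In the second case, apply it to the complements of the two sets. Either way, $\sum_i\omega(S_i,B_i^*)$ is at least the value of a union or an intersection of at most three anchor sets. By Lemma 6, it is at least $1/2$. The three indices play the same role, so

$$\mathbb E\big[\mathbf 1_{\mathcal E}\;\omega(S_1,B_1^*)\big]\ge\frac{0.06}{6}=\frac1{100}.$$

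By enumeration, fix the second and third anchors so that the conditional expectation is still at least $1/100$. Both are then cheap. Divide every piece of $A$, other than $B(v_2)$ and $B(v_3)$, first by $S_2$ and then by $S_3$. On $\mathcal E$, the new piece containing $v_1$ is exactly $B_1^*$. So the anchors of $A$ contribute at least $\nu(A)/100$ to the gain.

Each old piece undergoes at most three divisions. By cheapness and the monotonicity of $I$, each division raises the total value by at most $2$. The total therefore stays at most $3\Theta+6k(\epsilon)\le4\Theta$. ∎

After these refinements, the partition has width at most $5\Theta$ and gain at least $an/500$. This is outcome (ii). Choosing $C$ large enough for all the outcomes above completes the proof of Lemma 5. ∎

## 5 Approximation Algorithms

By Theorem 1, it remains to find cheap solutions of $\langle\mathrm{LP}\rangle$ with polynomial support. We may assume that $f$ is not identically zero. Let OPT denote the optimal value of MLOP.

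### 5.1 Symmetric Submodular Functions

The dual of $\langle\mathrm{LP}\rangle$ has nonnegative variables $y_{uvw}$, symmetric in the three indices, with $y_{vvv}=0$:

$$\text{Maximize }\ \frac16\sum_{u,v,w}y_{uvw}\qquad\text{subject to }\sum_{u\in S,\;w\notin S}y_{uvw}\le f(S)\quad\text{for all }v,\,S.$$

Theorem 1 thus gives an approximate min-max relation. Up to a constant factor, OPT is the largest total weight of a system of triples in which the link of every element has its cut function bounded by $f$.

*Proof of Theorem 2.* We use the ellipsoid method with approximate separation, as in [7]. Given $y$, call the sparsest cut oracle for each $v$, with demand $y_{uvw}$ on the pair $\{u,w\}$, unless all these demands vanish. If no returned set violates its constraint, then $y/\alpha$ is feasible, and we accept $y$.

For a target $R$, run the ellipsoid method with the added constraint that the objective is at least $R$. If a point is accepted, then $R\le\alpha\cdot\mathrm{OPT}$. Otherwise, the run produces polynomially many constraints that force the objective below $R$. By duality, $\langle\mathrm{LP}\rangle$ restricted to the corresponding variables has a solution of cost below $R$.

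By doubling, we find a target $R$ that is accepted while $2R$ is not. This gives an explicit solution of cost at most $2\alpha\cdot\mathrm{OPT}$, which we round by Theorem 1. ∎

### 5.2 Polymatroidal Cut Functions

These functions are symmetric and submodular [13]. Let

$$\hat g_e(\ell)=\int_0^\infty g_e(\{u:\ell(u)>s\})\,ds$$

be the Lovász extension of $g_e$, which is convex [22].

We say that a finite pseudometric $d$ has *zero sets of quality $\zeta$* if a random set $U$ with the following property can be sampled in polynomial time. For an absolute constant $p_0>0$,

$$\Pr[\,u\in U\text{ and }d(w,U)\ge1/\zeta\,]\ge p_0\qquad\text{whenever }d(u,w)\ge1/3.$$

We use two known results.

- Every $n$-point squared Euclidean pseudometric has zero sets of quality $O(\sqrt{\log n})$. This is due to Arora, Lee, and Naor [3], building on [4, 11].
- Every weighted graph with no $K_h$ minor has, for each $\Delta>0$, an efficiently samplable random partition into clusters of diameter at most $\Delta$. In this partition, each ball of radius $\Omega(\Delta/\log h)$ lies within one cluster with constant probability. This is due to Conroy and Filtser [8]. Take $\Delta=1/4$ and put each cluster into $U$ independently with probability $1/2$. This gives zero sets of quality $O(\log h)$ for the shortest path metric.

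*Proof of Theorem 3.* Consider the following convex program. For each $v$, it has a squared Euclidean pseudometric $d_v$ on $V$ and vectors $\ell_{v,e}\in\mathbb R_+^e$. They must satisfy the triple constraints of $\langle\mathrm{LP}\rangle$ and

$$\ell_{v,e}(u)+\ell_{v,e}(w)\ge d_v(u,w)\qquad\text{for }u,w\in e.\tag{11}$$

The objective is to minimize $\sum_v\gamma_v$, where $\gamma_v=\sum_e\hat g_e(\ell_{v,e})$.

A cut $S$ is represented at cost $f(S)$ by its cut metric, together with the indicator vector of the cheaper side of each $e$. Averaging the representations of $T_{i-1}$ and $T_i$ shows that the optimum is at most OPT. We solve the program to within a constant factor by the ellipsoid method.

In the minor-free case, replace $d_v$ by the shortest path metric of the incidence graph, where the edge between $u$ and $e$ has length $\ell_{v,e}(u)$. This preserves (11) and does not decrease distances on $V$. In both cases, $d_v$ has zero sets of the quality $\zeta$ stated above.

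Fix $v$ and sample $U$. Put $\psi(u)=\min\{d_v(u,U),1/\zeta\}$, and let $S=\{u\in V:\psi(u)>s\}$ for $s$ uniform in $(0,1/\zeta)$. Every pair at distance at least $1/3$ is separated by $S$ with probability at least $p_0$.

To bound the cost, fix $e$ and write $\ell=\ell_{v,e}$. The function $\psi$ is $1$-Lipschitz. By (11), the intervals $[\psi(u)-\ell(u),\,\psi(u)+\ell(u)]$, for $u\in e$, intersect pairwise. So they have a common point $s_e$. Then

$$e\cap S\subseteq\{\ell\ge s-s_e\}\ \text{ for }s\ge s_e,\qquad e\setminus S\subseteq\{\ell\ge s_e-s\}\ \text{ for }s<s_e.$$

Using the monotonicity of $g_e$, integrating over $s$, and summing over $e$, we get $\mathbb Ef(S)\le2\zeta\gamma_v$.

Take $O(\log n)$ samples of $S$, and let $x_v$ be $2/p_0$ times their empirical distribution. With constant probability, $x_v$ has cost $O(\zeta\gamma_v)$ and separates every pair at distance at least $1/3$ with total weight at least $1$. Repeat until this happens.

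In each triple constraint of the convex program, one of the three distances is at least $1/3$. So $x$ is feasible for $\langle\mathrm{LP}\rangle$, and its cost is $O(\zeta)\cdot\mathrm{OPT}$. Theorem 1 completes the proof. ∎
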